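# The Price of Decentralization in Batch Multi-Agent Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yang, Liu, Zhang and Başar bounded the error of decentralized fitted Q-iteration for $N$ networked agents and $T$ samples. Their estimation error has order $T^{-1/4}$ and grows with $N$, and their decentralized computation error is quantified only for linear function classes. We improve both terms for every class of pseudo-dimension $V$, in the cooperative and the two-team zero-sum settings. Our estimation error is $\tilde O(\sqrt{V/T})$, with no factor depending on $N$ or on the number of joint actions. Our decentralized error is $\tilde O(\sqrt{V/m})$ when the whole team releases $m$ bits. If only the bits crossing one cut of the network are counted, it falls to $\tilde O(\sqrt V/(mT)^{1/4})$. A lower bound for all interactive protocols shows that the second rate is optimal up to logarithms, and that the first is optimal up to $T^{o(1)}$ whenever $N\to\infty$, however slowly. Thus two halves of a team can trade samples for bits, but a large team essentially cannot.

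## 1 Introduction

In multi-agent reinforcement learning (MARL) over a network, a team is judged by an average reward that none of its members observes. Zhang et al. (2018) gave the first finite-sample analysis of batch learning in this model. They consider $K$ steps of fitted Q-iteration over a class $\mathcal H$ of pseudo-dimension $V$. With $A$ joint actions, concentrability coefficient $\phi$ and mixing exponent $\zeta$, their main theorem reads, up to logarithms,

$$
\|Q^*-Q_{\pi_K}\|_\mu\lesssim\frac{\sqrt\phi}{(1-\gamma)^2}\Bigg[E(\mathcal H)+Q_{\max}\bigg(\frac{[NV\log(AT)]^{1+1/\zeta}}{T}\bigg)^{1/4}+\bar\epsilon\Bigg]+\frac{Q_{\max}\gamma^{K/2}}{(1-\gamma)^2}.\tag{1}
$$

Here $E(\mathcal H)$ is the inherent Bellman error, and $\bar\epsilon$ is the error of the decentralized solver used in each iteration.

The term $\bar\epsilon$ is what separates (1) from a single-agent bound. For nonlinear classes it enters as an assumption, and the theorem does not say how much communication makes it small. Zhang et al. also leave open whether the dependence on $N$ can be sharpened. We address both questions.

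**Main Contribution.** We give an algorithm that needs one decentralized fit in place of $K$, and in which all agents output the same policy. Its effective dimension is $V$, and it needs no assumption on a solver. The table gives its decentralized error and our lower bounds. Logarithms are omitted, as is a common factor $\gamma R_{\max}\sqrt\kappa/(1-\gamma)$, where $\kappa$ bounds the concentrability.

| Bits counted | Upper bound (Theorem 4.4) | Lower bound (Theorem 4.7) |
|---|---|---|
| All $m$ bits released | $\sqrt{V/m}$ | $\sqrt{V/m}\cdot T^{-o(1)}$ as $N\to\infty$ |
| $m$ bits across one cut | $\sqrt V/(mT)^{1/4}$ | $\sqrt V/(mT)^{1/4}$ for a balanced cut |

The main new arguments are the upper bound in the second row and the lower bound in the first. The former shows that the latter cannot be proved by a reduction to two parties.

**Related Work.** The analysis behind (1) follows Munos and Szepesvári (2008) and Antos et al. (2008). For a centralized learner with a finite class, Chen and Jiang (2019) obtain the rate $T^{-1/2}$, and Xie and Jiang (2020) obtain error propagation linear in the horizon. Xi and Xie (2026) show that this horizon dependence is optimal for i.i.d. data. We reach it by playing the greedy policies in reverse order, an idea of Scherrer and Lesner (2012) that Pérolat et al. (2016) extended to games. Our class-dependent concentrability follows Xie et al. (2021). We claim no novelty for these ingredients.

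Communication bounds are known for linear decentralized policy evaluation (Chen et al., 2021), tabular federated Q-learning (Salgia and Chi, 2024) and linear federated online learning (Liang et al., 2026). Côté et al. (2014) study linear regression with additively split data. In distributed estimation (Shamir, 2014; Braverman et al., 2016; Zhu and Lafferty, 2018), the machines sample from one common law. Here the local rewards are arbitrary and only their average is structured. We know of no earlier sample–communication trade-off for general classes in this model.

Our algorithms use empirical covers (Buescher and Kumar, 1996), minimum-distance selection (Yatracos, 1985), recentered Bellman backups (Sidford et al., 2018), and sign sketches with medians of means (Alon et al., 1999). The cut protocol combines a stable form of the regularity decomposition of Trevisan et al. (2009) with decoding from side information, in the spirit of Wyner and Ziv (1976). The lower bound uses a Hellinger inequality of Bar-Yossef et al. (2004) and the Fisher information bound of Barnes et al. (2020). Its recursion is motivated by noise folding in compressed sensing (Arias-Castro and Eldar, 2011).

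**Notation.** The letters $c,c_0,c_1,\dots$ denote positive absolute constants, and $c$ may change between occurrences. We write $\|\cdot\|_\nu$ for the $L_2(\nu)$ norm. The squared Hellinger distance is $h^2(P,P')=1-\sum_\omega\sqrt{P(\omega)P'(\omega)}$.

## 2 Problem Formulation

### 2.1 Cooperative and Two-Team Competitive MARL

**Definition 2.1 (Networked Team Game).** Team 1 has $N$ agents and a finite joint action set $\mathcal A$. Team 2 has a finite joint action set $\mathcal B$. At $x=(s,a,b)\in\mathcal S\times\mathcal A\times\mathcal B$, the rewards $r^1,\dots,r^N\in[-R_{\max},R_{\max}]$ and the next state $s'$ are drawn from a joint law that depends on $x$. Team 1 maximizes the expected $\gamma$-discounted sum of $N^{-1}\sum_i r^i$, and Team 2 minimizes it. The cooperative setting is the case $|\mathcal B|=1$.

We treat Team 1, since Team 2 is symmetric. Write $R=R_{\max}$ and $Q_{\max}=R/(1-\gamma)$, and let $\bar r(x)$ be the mean of the average reward. Let $v_Q(s)$ be the value of the matrix game $Q(s,\cdot,\cdot)$. Define

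$$
\mathcal TQ(x)=\bar r(x)+\gamma\,\mathbb E[v_Q(s')\mid x],\qquad
\mathcal T_\pi Q(x)=\bar r(x)+\gamma\,\mathbb E\Big[\min_b\sum_a\pi(a|s')Q(s',a,b)\,\Big|\,x\Big].
$$

A greedy policy $\pi$ of $Q$ plays a maximin strategy at each state, so $\mathcal T_\pi Q=\mathcal TQ$. The fixed point of $\mathcal T$ is $Q^*$. A Markov policy $\pi=(\pi^{(1)},\pi^{(2)},\dots)$ has value $Q_\pi=\lim_t\mathcal T_{\pi^{(1)}}\cdots\mathcal T_{\pi^{(t)}}0$ against a best response.

### 2.2 Communication Model

The states and joint actions of a trajectory with $T$ transitions are public. Each agent sees only its own rewards. The agents also share random coins.

**Definition 2.2 (Protocol).** The agents release bits one at a time. The speaker is determined by the public information and the earlier bits, and may use its own rewards and private coins. The *total cost* is the worst-case number of bits released. For a partition of the agents into groups, the *cost across the partition* treats each group as one speaker. A *cut* is a partition into two groups.

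Released bits reach all agents by flooding, on any time-varying network that is connected over bounded windows. On a fixed connected network, total cost $m$ means $m$ bits on each edge of a spanning tree.

## 3 Algorithms

### 3.1 Fitted Q-Iteration with One Decentralized Fit

The difference $\mathcal TQ-\mathcal TQ_0$ involves no rewards. Once the agents agree on an estimate of $\mathcal TQ_0$, they can therefore compute every later iterate locally.

Fix $Q_0\in\mathcal H$ and $\delta\in(0,1/8)$. With the constants of Assumptions 4.1 and 4.2 below, put

$$
D=V\log T+\log\tfrac1\delta,\qquad
\tau=1+\Big\lceil\big(b_0^{-1}\log(e+\bar\beta T/\delta)\big)^{1/\zeta}\Big\rceil,\qquad
n=\Big\lfloor\frac T{3\tau}\Big\rfloor,\qquad
\sigma=R+\gamma\|Q_0\|_\infty .
$$

All agents break ties by the same rule.

**Algorithm 1.**

1. Keep the transitions numbered $\tau,2\tau,\dots,3n\tau$ and split them into three batches of size $n$.
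2. Call two members of $\mathcal H$ equivalent if their values $\lfloor nf(x)/Q_{\max}\rfloor$ agree on the first batch. Let $\mathcal F$ consist of $Q_0$ and one member of each equivalence class.
3. View functions as vectors on the second batch, with inner product $\langle u,u'\rangle=n^{-1}\sum_tu_tu'_t$ and norm $\|\cdot\|_n$. Put
$$y_t=N^{-1}\sum_ir^i_t+\gamma v_{Q_0}(s'_t),\qquad \mathcal G=\{(f-f')/\|f-f'\|_n: f,f'\in\mathcal F\},$$
with $0/0=0$. Obtain estimates $\Gamma(f,g)$ of $\langle f-y,g\rangle$ from Algorithm 2 or 3. Choose $\hat f\in\arg\min_{f\in\mathcal F}\max_{g\in\mathcal G}\Gamma(f,g)$.
4. For $k=0,\dots,K-1$, each agent computes on the third batch
$$Q_{k+1}\in\arg\min_{f\in\mathcal F}\sum_t\big[f(x_t)-\hat f(x_t)-\gamma(v_{Q_k}-v_{Q_0})(s'_t)\big]^2 .$$
5. Let $\pi_k$ be greedy for $Q_k$. Output $\overleftarrow\pi=(\pi_K,\pi_{K-1},\dots,\pi_0,\pi_0,\dots)$, or the stationary policy $\pi_K$.

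### 3.2 Two Protocols for the Decentralized Fit

Given a list of numbers, let $\mathrm{MoM}$ be the median of the means of $\lceil8\log(|\mathcal F|^3/\delta)\rceil$ equal blocks, discarding any remainder.

**Algorithm 2 (Polling).** For $j=1,\dots,m$, the shared coins pick a uniform sample index $t_j$ and a uniform agent $i_j$. That agent releases a random sign $w_j$ with mean $r^{i_j}_{t_j}/R$. Every agent sets

$$\Gamma(f,g)=\langle f-\gamma v_{Q_0}(s'),g\rangle-\mathrm{MoM}_j\big[Rw_jg_{t_j}\big].$$

For a cut, write $y=y^1+y^2$, where $y^2_t$ is $N^{-1}$ times the sum of the rewards on side 2. If $f$ is close to $\mathcal TQ_0$, then side 1's vector $f-y^1$ differs from $y^2$ mostly by noise. Both sides suppress this noise with the same map $\Phi$, which leaves a small difference that is cheap to sketch. For $W,\lambda>0$, define

$$
\Phi(u)=W\sum_{g\in\mathcal G}p_g(u)\,g,\qquad
p(u)=\arg\min_{p}\ \tfrac12\Big\|u-W\sum_gp_gg\Big\|_n^2+W\lambda\sum_gp_g\log p_g,
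$$

where $p$ ranges over probability vectors on $\mathcal G$.

**Algorithm 3 (Denoised Sketching).** For a large constant $c_0$, put

$$m_0=\Big\lfloor \frac m{c_0\log T}\Big\rfloor,\qquad \rho^2=R\sigma D\sqrt{\frac{\log(1/\delta)}{nm_0}},\qquad W=\frac{R^2}\rho,\qquad\lambda=\frac\rho D.$$

Using shared independent signs $z_{jt}$, let $Z_j(u)=n^{-1/2}\sum_tz_{jt}u_t$ for $j\le m_0$.

1. Side 2 sends $w_j$, which is $Z_j(\Phi(y^2))$ rounded to the nearest multiple of $R/n$.
2. With $u^f=f-y^1$, side 1 sets
$$\Gamma(f,g)=\langle u^f-\Phi(u^f),g\rangle+\mathrm{MoM}_j\big[\big(Z_j(\Phi(u^f))-w_j\big)Z_j(g)\big].$$
3. Side 1 sends back the index of $\hat f$ in $\mathcal F$.

## 4 Theoretical Results

**Assumption 4.1 (Capacity).** The functions in $\mathcal H$ are bounded by $Q_{\max}$ in absolute value. The class has pseudo-dimension at most $V$, where $V\ge1$, and meets the usual measurability conditions.

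**Assumption 4.2 (Sample Path).** The data follow a fixed Markov behavior policy. The chain $(x_t)$ is stationary with marginal $\nu$, and its $\beta$-mixing coefficients satisfy $\beta_t\le\bar\beta\exp(-b_0t^\zeta)$.

**Assumption 4.3 (Concentrability).** Fix a distribution $\mu$. Let $\mu_t$ be any law of $x_t$ that arises from $x_0\sim\mu$ under Markov policies of the two teams. There are finite constants $\kappa(t)$ such that
$$\|f-\mathcal TQ\|_{\mu_t}^2\le\kappa(t)\|f-\mathcal TQ\|_\nu^2\qquad\text{for all }f,Q\in\mathcal H,\ t\ge1 .$$

Define

$$
C_1=\sum_{t\ge1}\gamma^t\sqrt{\kappa(t)},\qquad C_2=\sum_{t\ge1}t\gamma^t\sqrt{\kappa(t)},\qquad E(\mathcal H)=\sup_{Q\in\mathcal H}\inf_{f\in\mathcal H}\|f-\mathcal TQ\|_\nu .
$$

This $E(\mathcal H)$ is at most the one in (1), which takes a supremum over $\mathcal H^N$.

Any pointwise bound on $d\mu_t/d\nu$ is a valid $\kappa(t)$. The proof of (1) uses such a bound, although its appendix defines the coefficient through an $L_2$ norm. We compare with the pointwise version. Cauchy–Schwarz then gives $C_1\le C_2\le\gamma\sqrt\phi/(1-\gamma)^2$. If $\kappa(t)\le\kappa$ for all $t$, then $C_1\le\gamma\sqrt\kappa/(1-\gamma)$.

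### 4.1 Upper Bounds

**Theorem 4.4 (Finite-Sample Bounds with a Communication Budget).** Let Assumptions 4.1–4.3 hold and let $T\ge3\tau$. Run Algorithm 1 in one of two ways.

(a) Use Algorithm 2 with total cost $m\ge cD$, and put $\epsilon_m=R\sqrt{D/m}$.

(b) Use Algorithm 3 with a budget of $m\ge cD\log T$ bits across any given cut, and put
$$\epsilon_m=\sqrt{R\sigma D}\,\bigg(\frac{\tau\log T\,\log(1/\delta)}{mT}\bigg)^{1/4}.$$

In both cases all agents output the same policy, and with probability at least $1-8\delta$,

$$
\|Q^*-Q_{\overleftarrow\pi}\|_\mu\le c\,C_1\Big[\underbrace{E(\mathcal H)}_{\text{approximation}}+\underbrace{Q_{\max}\sqrt{\tau D/T}}_{\text{estimation}}+\underbrace{\epsilon_m}_{\text{decentralization}}\Big]+4Q_{\max}\gamma^{K+1}.
$$

The same bound holds for $\pi_K$, with $C_2$ in place of $C_1$ and the last term divided by $1-\gamma$.

*Proof.* Put $e_k=Q_k-\mathcal TQ_{k-1}$ and $\varrho=\max_{1\le k\le K}\|e_k\|_\nu$. The result follows from the next two theorems, proved in §5.1 and §5.2.

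**Theorem 4.5 (Error Propagation).** Under Assumptions 4.1 and 4.3,
$$\|Q^*-Q_{\overleftarrow\pi}\|_\mu\le2C_1\varrho+4Q_{\max}\gamma^{K+1},\qquad\|Q^*-Q_{\pi_K}\|_\mu\le2C_2\varrho+\frac{4Q_{\max}\gamma^{K+1}}{1-\gamma}.$$

**Theorem 4.6 (One-Step Error).** In either case of Theorem 4.4, the protocol respects its budget. With probability at least $1-8\delta$,
$$\varrho\le c\big[E(\mathcal H)+Q_{\max}\sqrt{\tau D/T}+\epsilon_m\big].$$

The agents agree because they hold the same $\hat f$, and step 4 uses only $\hat f$ and public data. ∎

Compared with (1), the exponent of $T$ doubles and the factor $N\log A$ disappears. Mixing now costs a power of $\log(T/\delta)$, where (1) pays a power of the dimension. The assumed error $\bar\epsilon$ is replaced by an explicit term that holds for nonconvex classes. If $0\in\mathcal H$, we can take $Q_0=0$, so that $\sigma=R$.

### 4.2 Lower Bounds

**Theorem 4.7 (Lower Bound for Interactive Protocols).** There are constants $c,c'$ with the following property. Let $N,A\ge2$ and $1\le L\le\log_2\min\{N,T\}$ be integers, and let $c'\log(AT)\le V\le m\le T$. Then there exist a class $\mathcal H\ni0$ satisfying Assumption 4.1 and a family of cooperative models with $N$ agents and $A$ joint actions such that:

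- In every model, the $x_t$ are i.i.d., $E(\mathcal H)=0$, and $d\mu_t/d\nu\le A$ for all $t\ge1$ and all $\mu$.
- For every protocol of total cost $m$ after which agent 1 outputs a Markov policy $\pi$, some model in the family has

$$
\mathbb E\|Q^*-Q_\pi\|_\mu\ \ge\ \frac{\gamma R}{1-\gamma}\cdot\frac{c^L}{\log^{3/2}(AT)}\cdot\min\bigg\{1,\ \sqrt{\frac{AV}m}\,\Big(\frac mT\Big)^{\frac1{2L+2}}\bigg\}.
$$

The bound still holds if only the cost across a given partition into $2^L$ groups, each of size at least $\lfloor N/2^L\rfloor$, is counted.

The proof is in §5.3. On these models $C_1\le\gamma\sqrt A/(1-\gamma)$, which gives three consequences.

First, $L=1$ matches the decentralized error of Theorem 4.4(b) up to logarithms, in the horizon, the concentrability, $V$, $m$ and $T$. Even two agents therefore need $\tilde\Omega(T)$ bits to keep the rate $T^{-1/2}$ at fixed $\gamma$. The logarithmic number of solver iterations that Zhang et al. obtain for linear classes has no analogue for general classes with short messages.

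Second, take $L=\lfloor\min\{\log_2N,\sqrt{\log_2T}\}\rfloor$. The decentralized error of Theorem 4.4(a) is then optimal up to logarithms and a factor $T^{1/(2\log_2N)}e^{O(\sqrt{\log T})}$. This factor is $T^{o(1)}$ whenever $N\to\infty$.

Third, with $\tilde O(V)$ bits in total, two agents attain the rate $T^{-1/4}$. Four agents cannot beat $T^{-1/6}$, and $2^L$ agents cannot beat $T^{-1/(2L+2)}$.

## 5 Proofs of the Main Results

Facts A.1–A.5 are standard and are stated in the appendix.

### 5.1 Proof of Theorem 4.5

Let $\mathcal Mf(x)=\mathbb E[\max_{a,b}f(s',a,b)\mid x]$. This operator is monotone and sublinear, and it fixes constants. Both $|\mathcal TQ-\mathcal TQ'|$ and $|\mathcal T_\pi Q-\mathcal T_\pi Q'|$ are at most $\gamma\mathcal M|Q-Q'|$.

The function $\mathcal M^t|e_k|$ is the conditional mean of $|e_k(x_t)|$ given $x_0$, under the deterministic Markov policies that attain the maxima. Jensen's inequality and Assumption 4.3 give

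$$\big\|\mathcal M^t|e_k|\big\|_\mu\le\sqrt{\kappa(t)}\,\varrho .\tag{2}$$

Put $\tilde Q_0=Q_{\pi_0}$ and $\tilde Q_{k+1}=\mathcal T_{\pi_k}\tilde Q_k$, so that $\tilde Q_{K+1}=Q_{\overleftarrow\pi}$. Since $\mathcal T_{\pi_k}Q_k=\mathcal TQ_k$, both $d_k=|Q^*-Q_k|$ and $d_k=|\tilde Q_k-Q_k|$ satisfy $d_k\le|e_k|+\gamma\mathcal Md_{k-1}$. In both cases,

$$d_K\le U:=\sum_{j=0}^{K-1}\gamma^j\mathcal M^j|e_{K-j}|+2\gamma^KQ_{\max}.$$

Comparing $Q^*$ and $\tilde Q_{K+1}$ with $\mathcal TQ_K$ gives $|Q^*-Q_{\overleftarrow\pi}|\le2\gamma\mathcal MU$. For the stationary policy, write

$$Q^*-Q_{\pi_K}=(\mathcal TQ^*-\mathcal TQ_K)+(\mathcal T_{\pi_K}Q_K-\mathcal T_{\pi_K}Q^*)+(\mathcal T_{\pi_K}Q^*-\mathcal T_{\pi_K}Q_{\pi_K}).$$

Hence $|Q^*-Q_{\pi_K}|\le2\gamma\mathcal MU+\gamma\mathcal M|Q^*-Q_{\pi_K}|$, and iterating gives the bound $2\sum_{l\ge1}\gamma^l\mathcal M^lU$. Both claims follow from (2) and the triangle inequality. ∎

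### 5.2 Proof of Theorem 4.6

We begin with the properties of the denoiser.

**Lemma 5.1 (Stable Denoising).** The map $\Phi$ has the following properties.

(a) $\Phi(0)=0$, and $\|\Phi(u)-\Phi(u')\|_n\le\|u-u'\|_n$.

(b) $\max_{g\in\mathcal G}|\langle u-\Phi(u),g\rangle|\le\lambda\log|\mathcal G|+\|u\|_n^2/(4W)$.

(c) Fix $u'$. Let $\xi$ have independent centered coordinates, each in an interval of length $2\sigma$. With probability at least $1-\delta$,
$$\|\Phi(u'+\xi)-\Phi(u')\|_n^2\le\frac{cW\sigma^2\log(1/\delta)}{\lambda n}.$$

*Proof.* The optimality condition is $p_g(u)\propto\exp(\langle u-\Phi(u),g\rangle/\lambda)$. Let $p=p(u)$ and $p'=p(u')$. Substituting this condition into $\sum_g(p_g-p'_g)\log(p_g/p'_g)$ gives

$$\|\Phi(u)-\Phi(u')\|_n^2+W\lambda\big[\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)\big]=\langle u-u',\Phi(u)-\Phi(u')\rangle.\tag{3}$$

Cauchy–Schwarz gives the inequality in (a). Since $\mathcal G=-\mathcal G$, the uniform vector minimizes both terms of the objective at $u=0$, so $\Phi(0)=0$.

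For (b), put $\ell_g=\langle u-\Phi(u),g\rangle$. Then

$$\max_g\ell_g\le\lambda\log\sum_ge^{\ell_g/\lambda}=\sum_gp_g\ell_g-\lambda\sum_gp_g\log p_g\le\frac{\langle u-\Phi(u),\Phi(u)\rangle}W+\lambda\log|\mathcal G|.$$

The last inner product is at most $\|u\|_n^2/4$. Symmetry of $\mathcal G$ gives the absolute value.

For (c), take $u=u'+\xi$ and put $z_g=\langle\xi,g-\sum_{g'}p'_{g'}g'\rangle$. The right side of (3) equals $W\sum_gp_gz_g$. The Gibbs variational inequality gives
$$\sum_gp_gz_g\le\lambda\,\mathrm{KL}(p\|p')+\lambda\log\sum_gp'_ge^{z_g/\lambda}.$$
Together with (3), this yields

$$\|\Phi(u)-\Phi(u')\|_n^2\le W\lambda\log\sum_gp'_ge^{z_g/\lambda}.\tag{4}$$

The vector $p'$ does not depend on $\xi$. By Hoeffding's lemma, each $z_g$ is sub-Gaussian with variance proxy $\varsigma^2=4\sigma^2/n$. Fact A.4 and Markov's inequality give $\sum_gp'_g\exp(z_g^2/(4\varsigma^2))\le2/\delta$ with probability at least $1-\delta$. On this event, Jensen's inequality gives

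$$\sum_gp'_g\exp\bigg(\frac{z_g^2}{4\varsigma^2\log_2(2/\delta)}\bigg)\le2.$$

Under $p'$, the variable $z_g$ has mean zero. The second part of Fact A.4 therefore bounds the logarithm in (4) by $c\varsigma^2\log(1/\delta)/\lambda^2$. ∎

We now prove the theorem. Write $\epsilon_0=Q_{\max}\sqrt{D/n}$, and note that $n\ge T/(6\tau)$ and $\sigma\le Q_{\max}$.

**Step (i): Independence and the finite class.** Given the history through $x_{t+1}$, the law of $x_{t+\tau}$ is on average within $\beta_{\tau-1}\le\delta/T$ of $\nu$ in total variation. The rewards and the next state come from a fixed kernel. By induction, the retained transitions are within total variation $\delta$ of an i.i.d. sample. We treat them as i.i.d., at a cost of $\delta$.

On any $2n$ points, the values $\lfloor nf/Q_{\max}\rfloor$ are determined by $2n(2n+1)$ threshold comparisons. By Fact A.1 they form at most $(7n^2)^V$ patterns. In particular, $\log|\mathcal F|\le cD$.

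For $f,f'\in\mathcal H$, consider the set on which their rounded values differ. These sets have at most $(7n^2)^{2V}$ traces on $2n$ points. By Fact A.1, with probability at least $1-\delta$, each such set that misses the first batch has $\nu$-mass at most $cD/n$. Equivalent functions are then within $c\epsilon_0$ in $L_2(\nu)$, and so

$$\min_{f\in\mathcal F}\|f-\mathcal TQ\|_\nu\le E(\mathcal H)+c\epsilon_0\qquad\text{for all }Q\in\mathcal H.\tag{5}$$

**Step (ii): Selection.** Put $f^*=\mathcal TQ_0$. Apply Fact A.2 to $(f-f^*)^2$ on the second batch. With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy

$$\big|\,\|f-f^*\|_n^2-\|f-f^*\|_\nu^2\,\big|\le\tfrac12\|f-f^*\|_\nu^2+c\epsilon_0^2.\tag{6}$$

Condition on the first batch and on the points $x_t$ of the second. The vector $\xi=y-f^*$ has independent centered coordinates, each in an interval of length $2\sigma$. By Hoeffding's inequality, $\max_g|\langle\xi,g\rangle|\le c\epsilon_0$ with probability at least $1-\delta$.

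Steps (iii) and (iv) show that, for all $f\in\mathcal F$ and $g\in\mathcal G$,

$$|\Gamma(f,g)-\langle f-f^*,g\rangle|\le\tfrac18\|f-f^*\|_n+\eta,\qquad\eta=c(\epsilon_0+\epsilon_m).\tag{7}$$

Assume (7), and let $f^\circ$ minimize $\|f-f^*\|_n$ over $\mathcal F$. Then $\max_g\Gamma(f^\circ,g)\le\frac98\|f^\circ-f^*\|_n+\eta$. For $g=(\hat f-f^\circ)/\|\hat f-f^\circ\|_n$, the triangle inequality gives

$$\Gamma(\hat f,g)\ge\tfrac78\|\hat f-f^*\|_n-2\|f^\circ-f^*\|_n-\eta .$$

By the choice of $\hat f$, we get $\|\hat f-f^*\|_n\le4\|f^\circ-f^*\|_n+3\eta$. With (5) and (6), this yields

$$\|\hat f-\mathcal TQ_0\|_\nu\le c\,[E(\mathcal H)+\epsilon_0+\epsilon_m].\tag{8}$$

**Step (iii): Polling.** Given the data, the variables $Rw_jg_{t_j}$ are i.i.d. Their mean is $\langle N^{-1}\sum_ir^i,g\rangle$ and their second moment is at most $R^2$. Apply Fact A.3 with a union bound. With probability at least $1-\delta$, every $\Gamma(f,g)$ is within $cR\sqrt{D/m}$ of $\langle f-y,g\rangle$. This proves (7) in case (a).

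**Step (iv): Sketching.** We have $|Z_j(u)|\le\sqrt n\|u\|_n$, and Lemma 5.1(a) gives $\|\Phi(y^2)\|_n\le R$. Each $w_j$ therefore takes $O(\log T)$ bits. The reply takes $O(D)$ bits, so the budget is met. Rounding changes $\Gamma$ by at most $R/\sqrt n\le\epsilon_0$, and we now ignore it.

Random signs satisfy $\mathbb EZ_j(u)Z_j(g)=\langle u,g\rangle$ and $\mathbb EZ_j(u)^4\le3\|u\|_n^4$. Thus $Z_j(u)Z_j(g)$ has second moment at most $3\|u\|_n^2$. By Fact A.3, with probability at least $1-\delta$, all pairs $(f,g)$ satisfy

$$\big|\Gamma(f,g)-\langle u^f-\Phi(y^2),g\rangle\big|\le c\sqrt{D/m_0}\,\|\Phi(u^f)-\Phi(y^2)\|_n.\tag{9}$$

The quantity being estimated is

$$\langle u^f-\Phi(y^2),g\rangle=\langle f-f^*,g\rangle-\langle\xi,g\rangle+\langle y^2-\Phi(y^2),g\rangle.$$

Its last term has absolute value at most $c\rho$, by Lemma 5.1(b).

To bound the right side of (9), let $\bar y$ be the conditional mean of $y^2$ given the points $x_t$. Let $\xi^1,\xi^2$ be the centered versions of $y^1,y^2$. Then

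$$u^f=(f-f^*)+\bar y-\xi^1,\qquad y^2=\bar y+\xi^2.$$

Apply Lemma 5.1(c) at $\bar y$, once with $-\xi^1$ and once with $\xi^2$, and then apply Lemma 5.1(a). With probability at least $1-2\delta$, all $f$ satisfy

$$\|\Phi(u^f)-\Phi(y^2)\|_n\le\|f-f^*\|_n+\frac{cR\sigma}\rho\sqrt{\frac{D\log(1/\delta)}n}.$$

By hypothesis, $m_0$ exceeds a large multiple of $D$. By the choice of $\rho$, the right side of (9) is then at most $\frac18\|f-f^*\|_n+c\rho$. Since $\rho\le c\epsilon_m$, this proves (7) in case (b).

**Step (v): Local iterations.** Condition on $\mathcal F$ and $\hat f$, which are independent of the third batch. For $Q\in\mathcal F$, the target $Y=\hat f(x)+\gamma(v_Q-v_{Q_0})(s')$ is bounded by $3Q_{\max}$. Its conditional mean is

$$f_Q=\mathcal TQ+(\hat f-\mathcal TQ_0).$$

The excess loss $X=(f(x)-Y)^2-(f_Q(x)-Y)^2$ has mean $\|f-f_Q\|_\nu^2$. It satisfies $|X|\le100Q_{\max}^2$ and $\mathbb EX^2\le100Q_{\max}^2\,\mathbb EX$. Apply Fact A.2 to all $(f,Q)\in\mathcal F^2$. With probability at least $1-\delta$, for every $k$,

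$$\|Q_{k+1}-f_{Q_k}\|_\nu^2\le3\min_{f\in\mathcal F}\|f-f_{Q_k}\|_\nu^2+c\epsilon_0^2.$$

Now (5) and (8) give the bound on $\varrho$. The failure probabilities sum to at most $8\delta$. ∎

### 5.3 Proof of Theorem 4.7

By scaling, take $R=1$. We hide a sparse team reward under masks that cancel in the sum. The masks live on nested random sets, with larger entries on smaller sets. Agents that hold only small masks do not know where the large ones lie, so they cannot direct their bits there.

**Step (i): Models and function class.** Put $\Lambda=\log(AT)$ and $q=(m/T)^{1/(L+1)}$. Let $c_1\ge1$ be the constant of Lemma 5.2 below. For a large constant $c_2$, set

$$J=\Big\lfloor\frac V{2c_2\Lambda}\Big\rfloor,\qquad k_0=300+\frac{64c_1^Lm}{qJA}.$$

Taking $c'$ large ensures $J\ge1$ and $V\ge5$. Choose $k\in[k_0,2k_0)$ so that $d=kq^{-(L-1)}$ is a power of two. Then

$$JAd\ge m/q^L=qT,\qquad Ad\le600AT+2c_1^LT.$$

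Since $L\le\log_2T$, we can fix $c_2$ so that $\log_2(Ad+1)\le c_2\Lambda$.

Let $\mathcal S=[J]\times[d]$. Give one agent the action set $[A]$ and every other agent a single action. The next state and the behavior action are uniform and independent of the past. Hence the $x_t$ are i.i.d., and $d\mu_t/d\nu\le A$.

Let $H$ be the Sylvester–Hadamard matrix of order $d$. Index coordinates by $\mathcal I=[J]\times[A]\times[d]$, and call $\{j\}\times[A]\times[d]$ *block $j$*. For $i=(j,a,l)$, put

$$\chi_i\big((j',o),a'\big)=H_{ol}\,\mathbf 1\{j'=j,\ a'=a\}.$$

Then $\sum_x\chi(x)\chi(x)^\top=dI$.

For a number $\epsilon\le1$ fixed in Step (ii), let $\mathcal H$ consist of the functions $\epsilon\sum_{i\in\mathcal U}\chi_i+b$. Here $\mathcal U$ has at most one element in each block, and $|b|\le\gamma Q_{\max}$. If $\mathcal H$ shatters $p$ points, then $2^p\le(p+1)(Ad+1)^J$. Its pseudo-dimension is therefore at most $\max\{5,2J\log_2(Ad+1)\}\le V$.

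If $\bar r=\epsilon\sum_{i\in\mathcal U}\chi_i$, then $\mathcal TQ$ is $\bar r$ plus a constant of size at most $\gamma Q_{\max}$. Thus $E(\mathcal H)=0$.

**Step (ii): A prior on the local rewards.** For a small constant $c_3$, put

$$\alpha=\frac{c_3}{L\Lambda},\qquad\lambda_\ell=\frac\alpha{\sqrt{dq^\ell}}\le\alpha\qquad(0\le\ell<L).$$

Let $S_0=\mathcal I$. Form $S_{\ell+1}$ by keeping each element of $S_\ell$ independently with probability $q$. Let $S^j$ be the part of $S_{L-1}$ in block $j$. Its expected size is $M=Ak$.

Toss a fair coin for each block. Call block $j$ *active* if its coin shows heads and $|S^j|\ge M/2$. In each active block, draw $i_j$ uniformly from $S^j$.

Place the $2^L$ groups at the leaves of a complete binary tree, where leaves have height $0$. We give every node $u$ a vector $\theta_u\in\mathbb R^{\mathcal I}$. The root has

$$\theta_{\rm root}=\lambda_{L-1}\sum_{j\text{ active}}\mathbf e_{i_j}.$$

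A node $u$ of height $\ell+1$ draws a fresh mask $z_u$. Its entries on $S_\ell$ are independent with density $e^{-|z|/\lambda_\ell}/(2\lambda_\ell)$, and its other entries are zero. The left child receives $\theta_u+z_u$ and the right child receives $-z_u$. The leaf vectors therefore sum to $\theta_{\rm root}$.

Fix a $C^1$ function $\psi$ with $|\psi|\le1/2$, $|\psi'|\le1$, and $\psi(y)=y$ for $|y|\le1/4$. At $x$, leaf $v$ draws an independent sign with mean $\psi(\theta_v^\top\chi(x))$. Exactly $\lfloor N/2^L\rfloor$ agents of its group receive this sign as their reward, and the rest receive zero. Put

$$\epsilon=\lambda_{L-1}\frac{\lfloor N/2^L\rfloor}N\ge\frac{\alpha}{2^{L+1}\sqrt k}.\tag{10}$$

Call a draw *valid* if $|z_u^\top\chi(x)|\le1/(8L)$ for all $u$ and $x$. For a valid draw, $\psi$ acts as the identity at every leaf, so $\bar r=\epsilon\sum_{j\text{ active}}\chi_{i_j}$. The valid draws form our family of models.

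The variable $z_u^\top\chi(x)$ is a sum of $d$ independent terms. Each is Laplace with probability $q^\ell$ and zero otherwise. With $t=1/(2\alpha)$,

$$\mathbb Ee^{\pm tz_u^\top\chi(x)}=\Big(1+q^\ell\frac{t^2\lambda_\ell^2}{1-t^2\lambda_\ell^2}\Big)^d\le e^{1/3}.$$

Since $\log(2^L|\mathcal I|)\le c\Lambda$, a union bound shows that, for small $c_3$, a draw is valid with probability at least $7/8$. We also take $c_3$ small enough that $\alpha\le1/8$ and $\alpha^2\log|\mathcal I|\le1$. Below we use the whole prior, without conditioning on validity.

**Step (iii): From policies to lists.** Given the output $\pi$, put

$$\bar\pi=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\pi^{(t)},\qquad \hat\pi_{(j,a,l)}=d^{-1}\sum_o\bar\pi(a|j,o)H_{ol}.$$

By Parseval's identity, the squares $\hat\pi_i^2$ sum to at most one in each block. So the list $\mathcal L_j$ of indices in block $j$ with $\hat\pi_i>1/4$ has fewer than 16 elements. Let agent 1 release all the lists. This takes at most $16V$ bits, so the transcript $\Omega$ can be padded to exactly $m'=17m$ bits.

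Call block $j$ *missed* if it is active and $i_j\notin\mathcal L_j$. In a missed block of a valid model, the best mean reward is at least $\epsilon/2$, while $\bar\pi$ earns $\epsilon\hat\pi_{i_j}\le\epsilon/4$. Transitions ignore actions, so at every $x$,

$$Q^*-Q_\pi\ge\frac\gamma{1-\gamma}\cdot\frac\epsilon4\cdot(\text{fraction of missed blocks}).\tag{11}$$

**Step (iv): Sensitivity of the transcript.** Let $\Theta_\ell$ collect the vectors at height $\ell$. Let $P_{\Theta_\ell}$ be the law of $\Omega$ given $\Theta_\ell$, all the sets and the public information. The public information is independent of the prior.

Each bit is chosen by one group, and different subtrees use independent masks and rewards. Hence

$$P_{\Theta_\ell}(\omega)=\prod_{v\text{ of height }\ell}\Psi_v(\theta_v;\omega),\tag{12}$$

where the function $\Psi_v\ge0$ depends only on the public information and on $S_0,\dots,S_{\ell-1}$. Formula (12) defines a probability law for arbitrary vectors $\theta_v$.

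Write $h(\Theta,\Theta')$ for $h(P_\Theta,P_{\Theta'})$, and let $\mathbf e_{v,i}$ be the unit vector at coordinate $i$ of node $v$. Define

$$\Delta_\ell(\lambda)=\max_{v\text{ of height }\ell}\ \sup_{|\eta|\le\lambda}\ \mathbb E\sum_{i\in S_\ell}h^2(\Theta_\ell,\Theta_\ell+\eta\mathbf e_{v,i}).$$

**Lemma 5.2 (Sensitivity Bound).** There is an absolute constant $c_1$ such that $\Delta_{L-1}(\lambda_{L-1})\le c_1^Lm/q$.

The lemma is proved in §5.4. Of the choices of $J$, $d$ and $\alpha$, its proof uses only $|\mathcal I|\ge qT$, $\alpha\le1$ and $\alpha^2\log|\mathcal I|\le1$. The constants are therefore not circular.

**Step (v): Conclusion.** By Chebyshev's inequality, a block is active with probability at least $1/2-2/M$.

Let $v$ be the left child of the root. When $|S^j|\ge M/2$, changing coin $j$ from tails to heads adds $\lambda_{L-1}\mathbf e_{v,i}$ to $\Theta_{L-1}$, for a uniform $i\in S^j$. Heads and tails are equally likely. Using Fact A.5 in the second line,

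$$
\begin{aligned}
\mathbb P(j\text{ active},\ i_j\in\mathcal L_j)&\le\frac2M\,\mathbb E\sum_{i\in S^j}P_{\Theta_{L-1}+\lambda_{L-1}\mathbf e_{v,i}}(i\in\mathcal L_j)\\
&\le\frac2M\Big[32+4\,\mathbb E\sum_{i\in S^j}h^2(\Theta_{L-1},\Theta_{L-1}+\lambda_{L-1}\mathbf e_{v,i})\Big].
\end{aligned}
$$

Average over $j$ and apply Lemma 5.2. By the choice of $k$, the expected fraction of missed blocks is at least

$$\frac12-\frac{66}M-\frac{8c_1^Lm}{qJM}\ge\frac14 .$$

Invalid draws contribute at most $1/8$. Some valid model therefore has expected missed fraction at least $1/8$, and (11) gives

$$\mathbb E\|Q^*-Q_\pi\|_\mu\ge\frac{\gamma\epsilon}{32(1-\gamma)}.$$

Substituting (10), $k<2k_0$ and $J\ge V/(4c_2\Lambda)$ proves the theorem. ∎

### 5.4 Proof of Lemma 5.2

Let $v,v'$ be siblings of height $\ell$, let $i\in S_\ell$, and let $|\eta|\le\lambda_\ell$. We use two observations.

**(O1)** The configuration $\Theta_\ell+\eta(\mathbf e_{v,i}-\mathbf e_{v',i})$ arises by shifting one Laplace entry of the parent's mask. Given the sets, its law has density at most $e<3$ with respect to the law of $\Theta_\ell$.

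**(O2)** By (12) and the last part of Fact A.5,
$$h^2(\Theta,\Theta+\eta\mathbf e_{v,i})\le2h^2\big(\Theta,\Theta+\eta(\mathbf e_{v,i}-\mathbf e_{v',i})\big).$$

**Step (i): The leaves.** Let $n_*$ be the largest number of visits to one state–action pair. There are $|\mathcal I|$ pairs. The moment generating function of the binomial gives

$$\mathbb En_*\le\log|\mathcal I|+2T/|\mathcal I|\le\log|\mathcal I|+2/q.$$

Condition on the public information and on $\Theta_0$. The score of the rewards with respect to $\theta_v$ is $\sum_tX_t\chi(x_t)$, where the $X_t$ are independent, centered and bounded by 2. In every unit direction it is sub-Gaussian with variance proxy $4n_*d$.

The gradient $\nabla_{\theta_v}\log P_{\Theta_0}(\omega)$ is the conditional mean of this score given $\Omega=\omega$. Apply Jensen's inequality to the moment generating function in the direction of that mean. This bounds its squared norm by $8n_*d\log(1/P_{\Theta_0}(\omega))$.

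Let $F_{v,i}$ be the Fisher information of $\Omega$ about coordinate $i$ of $\theta_v$. The entropy of $\Omega$ is at most $m'$, so $\sum_iF_{v,i}\le8n_*dm'$. This is the argument of Barnes et al. (2020).

In the direction $\mathbf e_{v,i}-\mathbf e_{v',i}$, the Fisher information is at most $2(F_{v,i}+F_{v',i})$. Along a parameter interval of length $|\eta|$, the squared Hellinger distance is at most $|\eta|/8$ times the integral of the Fisher information. Apply (O2), then apply (O1) at each point of the interval, and then sum over $i$. We obtain

$$\Delta_0(\lambda_0)\le3\lambda_0^2\cdot8dm'\,\mathbb En_*=24\alpha^2m'\,\mathbb En_*\le72m'/q.\tag{13}$$

**Step (ii): Moving up one level.** Let $\ell\le L-2$ and $|\eta|\le\lambda_\ell$. Let $u$ have height $\ell+1$, and let $v$ be its right child, so that $\theta_v=-z_u$. For $i\in S_\ell$, put

$$h_i^2=h^2(\Theta_\ell,\Theta_\ell+\eta\mathbf e_{v,i}),\qquad
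\varphi_i(\omega)=1-\sqrt{\frac{\Psi_v(\theta_v+\eta\mathbf e_i;\omega)}{\Psi_v(\theta_v;\omega)}}\le1 ,$$

with $\varphi_i(\omega)=0$ if the denominator vanishes. By (12), under $P_{\Theta_\ell}$ the variable $\varphi_i(\Omega)$ has mean $h_i^2$ and second moment at most $2h_i^2$.

For fixed $\omega$, the numbers $\varphi_i(\omega)$ are determined by the public information, the sets $S_0,\dots,S_\ell$ and the mask $z_u$. Given these, $S_{\ell+1}$ is still an independent thinning of $S_\ell$. Since $e^\varphi-1\le\varphi+\varphi^2$ for $\varphi\le1$, the variable

$$Y_\omega=\sum_{i\in S_{\ell+1}}\varphi_i(\omega)-q\sum_{i\in S_\ell}\big[\varphi_i(\omega)+\varphi_i(\omega)^2\big]$$

satisfies $\mathbb Ee^{Y_\omega}\le1$. There are at most $2^{m'}$ transcripts, so $\mathbb EY_\Omega\le\log\sum_\omega\mathbb Ee^{Y_\omega}\le m'$. It follows that

$$\mathbb E\sum_{i\in S_{\ell+1}}h_i^2\le3q\,\Delta_\ell(\lambda_\ell)+m'.\tag{14}$$

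We now transfer (14) from $v$ to $u$. Condition on $\Theta_{\ell+1}$, the sets and the public information, and fix $i\in S_{\ell+1}$. After $\eta\mathbf e_i$ is added to $\theta_u$, the children of $u$ hold

$$(\theta_u+\eta\mathbf e_i+z_u,\,-z_u)=(\theta_u+z',\,-z'+\eta\mathbf e_i),\qquad z'=z_u+\eta\mathbf e_i.$$

Let $P=P_{\Theta_{\ell+1}}$, and let $P''_i$ be the law of the transcript after this shift. Let $P'_i$ be its law when the children hold $(\theta_u+z',-z')$.

The law of $z'$ has density at most 3 with respect to that of $z_u$. Joint convexity of $h^2$ therefore gives

$$h^2(P'_i,P''_i)\le3\,\mathbb Eh_i^2,\qquad h^2(P,P'_i)\le3\,\mathbb E\,h^2\big(P,P(\cdot\mid z_{u,i})\big)\le\tfrac32I(\Omega;z_{u,i}).$$

Here the expectations and the mutual information $I$ are taken under the conditioning above. The entries of $z_u$ are independent, so $\sum_iI(\Omega;z_{u,i})\le I(\Omega;z_u)\le m'$. The triangle inequality for $h$ and (14) now give

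$$\Delta_{\ell+1}(\lambda_\ell)\le18q\,\Delta_\ell(\lambda_\ell)+9m'.\tag{15}$$

**Step (iii): Lengthening the shift.** Let $v,v'$ be siblings of height $\ell+1$, let $i\in S_{\ell+1}$, and let $|\eta|\le\lambda_{\ell+1}$. Put $p=\lceil q^{-1/2}\rceil$ and $\eta'=\eta/p$, so that $|\eta'|\le\lambda_\ell$. Define

$$\Theta^{(j)}=\Theta_{\ell+1}+j\eta'(\mathbf e_{v,i}-\mathbf e_{v',i}),\qquad0\le j\le p.$$

Since $\Theta^{(j)}+\eta'\mathbf e_{v,i}=\Theta^{(j+1)}+\eta'\mathbf e_{v',i}$, the triangle inequality and Cauchy–Schwarz give

$$h^2(\Theta^{(0)},\Theta^{(p)})\le2p\sum_{j=0}^{p-1}\Big[h^2\big(\Theta^{(j)},\Theta^{(j)}+\eta'\mathbf e_{v,i}\big)+h^2\big(\Theta^{(j+1)},\Theta^{(j+1)}+\eta'\mathbf e_{v',i}\big)\Big].$$

Take expectations. By (O1), each base point can be replaced by $\Theta_{\ell+1}$ at the cost of a factor 3. Summing over $i$ and applying (O2), we get

$$\Delta_{\ell+1}(\lambda_{\ell+1})\le24p^2\,\Delta_{\ell+1}(\lambda_\ell)\le\frac{96}q\,\Delta_{\ell+1}(\lambda_\ell).\tag{16}$$

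The factor $q$ gained in (15) cancels the factor $1/q$ lost in (16). Thus

$$\Delta_{\ell+1}(\lambda_{\ell+1})\le c\,\big[\Delta_\ell(\lambda_\ell)+m'/q\big].$$

Induction from (13) proves the lemma. ∎

## 6 Conclusions

We replaced the assumed computation error in decentralized batch MARL by an explicit function of the communication budget, for every class of finite pseudo-dimension. We also removed the number of agents and the number of joint actions from the effective dimension. The new term is optimal up to logarithms across a balanced cut, and up to $T^{o(1)}$ for growing teams.

The results have two limits. First, they concern samples and bits only: the local computations search a class of size $T^{O(V)}$ and are not efficient in general. Second, for a fixed $N\ge3$, our bounds in terms of total cost differ by a factor $(T/m)^{1/(2\lfloor\log_2N\rfloor+2)}$, apart from logarithms. We do not know whether three agents can gain any power of $T$ over polling.

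## References

- Alon, N., Matias, Y. and Szegedy, M. (1999). The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.* 58.
- Antos, A., Szepesvári, C. and Munos, R. (2008). Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Mach. Learn.* 71.
- Arias-Castro, E. and Eldar, Y. (2011). Noise folding in compressed sensing. *IEEE Signal Process. Lett.* 18.
- Bar-Yossef, Z., Jayram, T. S., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.* 68.
- Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR* 21.
- Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.
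- Braverman, M., Garg, A., Ma, T., Nguyen, H. and Woodruff, D. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
- Buescher, K. and Kumar, P. R. (1996). Learning by canonical smooth estimation. *IEEE Trans. Autom. Control* 41.
- Chen, J. and Jiang, N. (2019). Information-theoretic considerations in batch reinforcement learning. *ICML*.
- Chen, Z., Zhou, Y. and Chen, R. (2021). Multi-agent off-policy TD learning: Finite-time analysis with near-optimal sample complexity and communication complexity. arXiv:2103.13147.
- Côté, F., Psaromiligkos, I. and Gross, W. (2014). In-network linear regression with arbitrarily split data matrices. arXiv:1408.1073.
- Liang, Z., Zhang, H. and Xue, L. (2026). Provably efficient federated reinforcement learning with linear function approximation and logarithmic communication cost. arXiv:2609.00193.
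- Munos, R. and Szepesvári, C. (2008). Finite-time bounds for fitted value iteration. *JMLR* 9.
- Pérolat, J., Piot, B., Scherrer, B. and Pietquin, O. (2016). On the use of non-stationary strategies for solving two-player zero-sum Markov games. *AISTATS*.
- Salgia, S. and Chi, Y. (2024). The sample-communication complexity trade-off in federated Q-learning. arXiv:2408.16981.
- Scherrer, B. and Lesner, B. (2012). On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NeurIPS*.
- Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*.
- Sidford, A., Wang, M., Wu, X. and Ye, Y. (2018). Variance reduced value iteration and faster algorithms for solving Markov decision processes. *SODA*.
- Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.
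- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wyner, A. and Ziv, J. (1976). The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inf. Theory* 22.
- Xi, S. and Xie, T. (2026). Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.
- Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P. and Agarwal, A. (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.
- Xie, T. and Jiang, N. (2020). Q* approximation schemes for batch reinforcement learning: A theoretical comparison. arXiv:2003.03924.
- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.
- Zhang, K., Yang, Z., Liu, H., Zhang, T. and Başar, T. (2018). Finite-sample analysis for decentralized batch multi-agent reinforcement learning with networked agents. arXiv:1812.02783.
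- Zhu, Y. and Lafferty, J. (2018). Distributed nonparametric regression under communication constraints. arXiv:1803.01302.

## A Auxiliary Results

**Fact A.1 (Sauer's lemma and $\varepsilon$-nets; Blumer et al., 1989).** A family of VC dimension $V$ has at most $(p+1)^V$ traces on $p$ points. Suppose a family has at most $\Pi$ traces on any $2n$ points, and $n\varepsilon\ge8$. Then $n$ i.i.d. points miss some member of mass greater than $\varepsilon$ with probability at most $2\Pi\,2^{-n\varepsilon/2}$.

**Fact A.2 (Bernstein's inequality).** Let $X_1,\dots,X_n$ be i.i.d. copies of $X$, with $|X|\le B$ and $\mathbb EX^2\le B\,\mathbb EX$. With probability at least $1-\delta'$,
$$\Big|\frac1n\sum_tX_t-\mathbb EX\Big|\le\tfrac12\mathbb EX+\frac{cB\log(2/\delta')}n .$$

**Fact A.3 (Median of means; Alon et al., 1999).** Let $\delta'\le1/2$. Take $p\ge\lceil8\log(1/\delta')\rceil$ i.i.d. variables with second moment at most $B^2$. With probability at least $1-\delta'$, the median of $\lceil8\log(1/\delta')\rceil$ equal block means is within $cB\sqrt{\log(1/\delta')/p}$ of their expectation.

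**Fact A.4 (Sub-Gaussian variables; see Vershynin, 2018, §2.5).** If $\mathbb Ee^{tX}\le e^{t^2\varsigma^2/2}$ for all $t$, then $\mathbb Ee^{X^2/(4\varsigma^2)}\le\sqrt2$. If $\mathbb EX=0$ and $\mathbb Ee^{X^2/B^2}\le2$, then $\log\mathbb Ee^{tX}\le cB^2t^2$ for all $t$.

**Fact A.5 (Hellinger distance).** The function $h$ is a metric, $h^2$ is jointly convex, and $2h^2\le\mathrm{KL}$. Every event $G$ satisfies $P'(G)\le2P(G)+4h^2(P,P')$. Finally, suppose that $P_{jk}=f_jg_k$ is a probability law for all $j,k\in\{0,1\}$, where $f_j,g_k\ge0$. Then
$$h^2(P_{00},P_{10})+h^2(P_{01},P_{11})\le2h^2(P_{00},P_{11}).$$
This last inequality is due to Bar-Yossef et al. (2004). It follows by summing $\sqrt{f_0f_1g_0g_1}\le\sqrt{f_0f_1}\,(g_0+g_1)/2$ over all outcomes.
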